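\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\may}{\mathit{may}}
\newcommand{\must}{\mathit{must}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Trk}{\mathit{Trk}}
\newcommand{\last}{\mathit{last}}
\newcommand{\play}{\mathit{play}}
\newcommand{\uval}{\mathbf{u}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Release}{\mathbin{\mathsf{R}}}
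\newcommand{\pcase}[1]{\par\smallskip\noindent\underline{#1}\ }

\title{Three-valued Abstraction for Strategy Logic:\\
A Counterexample and a Short Proof of a\\
Corrected Preservation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belardinelli, Ferrando, Jamroga, Malvone and Murano introduced a three-valued
state abstraction for Strategy Logic, and stated that every defined truth value
in the abstract model is also the value in the concrete one. We show, with a
three-state model, that this statement is false. We then prove a corrected
theorem for perfect-recall strategies by a short induction. It covers all
formulas, models and equivalence relations, and leaves both semantics unchanged.
However, it uses $d$ copies of each abstract state, where $d$ is the largest
number of equivalent successors of a concrete state. When $d=1$, it is the
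original statement. For one-goal formulas, again under perfect recall, we prove
the original statement for every equivalence relation.
\end{abstract}

\section{Introduction}

Strategy Logic (SL) specifies multi-agent systems by quantifying over strategies
and binding them to agents~\cite{CHP10,MMPV14}. Since one strategy can take part
in several plays, SL can express solution concepts such as Nash equilibria. Its
model checking problem is non-elementary~\cite{MMPV14}, so there is good reason
to shrink a model before verifying it.

To this end, Belardinelli et al.~\cite{BFJMM23} merge the states of a model $G$
along an arbitrary equivalence relation $\approx$. In the resulting model
$\A(G)$, a formula is true ($\top$), false ($\bot$) or undefined ($\uval$).
Their main result, the Preservation Theorem~\cite[Thm.~4.2]{BFJMM23}, asserts
that the answers $\top$ and $\bot$ are always correct for $G$.

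\paragraph{Our Contribution.}
We do not prove that theorem as stated, because it is false. Both of its
implications fail on a model with three states (Prop.~\ref{prop:counter}). The
reason is that a concrete strategy can tell apart two successors of a state that
$\approx$ has merged, and an abstract strategy cannot. We prove two results in
its place, both for perfect-recall strategies.

First, we let an abstract state carry a tag that tells such successors apart.
With this one change, preservation holds for every model, equivalence relation,
formula and assignment, and for both truth values (Thm.~\ref{thm:main}). The
number of abstract states grows by a factor $d$, the largest number of equivalent
successors of a state. If $d=1$, the abstraction is $\A(G)$ itself. The proof
uses no outside result. It is a structural induction, as in~\cite{BFJMM23}, but
one function on strategies replaces the three set-valued maps used there. It
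treats $\top$ and $\bot$ together, with one case for both quantifiers and one for
all temporal operators.

Second, no tags are needed for the one-goal fragment SL[1G]: there the original
statement holds for every $\approx$ (Thm.~\ref{thm:onegoal}). This supplementary
result uses Borel determinacy.

\paragraph{Related Work.}
Three-valued model checking and abstraction were developed for temporal logics
in~\cite{BG99,SG04} and for multi-agent systems in~\cite{BK06}, among other
works. The three-valued semantics of SL and the untagged abstraction are due
to~\cite{BFJMM23}.

The mechanism behind our counterexample is known. Gutierrez, Harrenstein, Perelli
and Wooldridge~\cite{GHPW19} showed that merging two bisimilar successors of a
state can destroy all Nash equilibria, and deduced that SL is not invariant under
bisimulation. Our example is a small instance of this phenomenon. We know of no
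earlier mention of its conflict with the Preservation Theorem. They restore
invariance by changing what strategies observe, whereas we change the abstract
model. Our tags are a variant of the familiar device of storing the last joint
action in the state; see, e.g.,~\cite{BF24}. Bisimulations for fragments of SL
are studied in~\cite{BDM18}.

SL[1G] is due to Mogavero, Murano, Perelli and Vardi~\cite{MMPV12,MMPV14}. So is
the reduction of its strategy quantifiers to choices of actions, which we adapt
in Sec.~\ref{sec:onegoal}. We also owe to their work on unwindings and local
isomorphisms the idea that full SL is preserved when the successors of each state
are kept distinct.

\section{Reasoning about Strategies}\label{sec:SL}

This section and the next give the definitions of~\cite{BFJMM23}, arranged so
that the two defined truth values can be handled together. The letter $v$ always
stands for $\top$ or $\bot$.

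\subsection{Syntax}

\begin{definition}[SL Syntax]
Formulas over atoms $p\in\AP$, variables $x\in\Var$ and agents $a\in\Ag$ are
generated by
\[
\varphi ::= p \mid \neg p \mid \varphi\wedge\varphi \mid \varphi\vee\varphi
\mid \exists x\,\varphi \mid \forall x\,\varphi \mid (a,x)\varphi
\mid \X\varphi \mid \varphi\Until\varphi \mid \varphi\Release\varphi .
\]
\end{definition}

An agent is \emph{free} if some temporal operator lies outside the scope of all
its bindings. A variable is free if it occurs in a binding outside the scope of
all its quantifiers. A \emph{sentence} has no free agents or variables.

\subsection{Two-valued Semantics}

\begin{definition}[CGS]
A \emph{concurrent game structure} $G=\langle\Ag,\St,s_0,\Act,\tau,\AP,V\rangle$
has finite nonempty sets of agents, states and actions, an initial state $s_0$, a
transition function $\tau:\St\times\Act^{\Ag}\to\St$, and a labelling
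$V:\St\times\AP\to\{\top,\bot\}$.
\end{definition}

\paragraph{Tracks, Strategies, Assignments.}
The \emph{successors} of a state $t$ are the states $\tau(t,\vec\alpha)$. A
\emph{track} is a finite nonempty sequence of states in which each state after
the first is a successor of the previous one. A \emph{path} is an infinite such
sequence. We write $\Trk(t)$ for the set of tracks that start at $t$, and
$\pi_{\le i}$ for $\pi_0\dots\pi_i$.

A \emph{strategy at $t$} is a function $f:\Trk(t)\to\Act$, so strategies have
perfect recall. Its \emph{translation} along $\rho\in\Trk(t)$ is the strategy
$f_\rho$ at $\last(\rho)$ given by $f_\rho(\last(\rho)\rho')=f(\rho\rho')$, as
in~\cite{MMPV12}. An \emph{assignment at $t$} is a partial map $\chi$ from
$\Var\cup\Ag$ to strategies at $t$. It is translated pointwise, and
$\chi[l\mapsto f]$ is its update at $l$.

\paragraph{Plays.}
An assignment is \emph{complete} if its domain contains $\Ag$. It then prescribes
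the joint action $\vec\alpha_\chi(\rho)=(\chi(a)(\rho))_{a\in\Ag}$ after each
track $\rho$. The path $\pi=\play(\chi,t)$ is given by $\pi_0=t$ and
$\pi_{i+1}=\tau(\pi_i,\vec\alpha_\chi(\pi_{\le i}))$. For any path $\pi$ from
$t$, put $(\chi,\pi)^i=(\chi_{\pi_{\le i}},\pi_i)$.

\paragraph{Satisfaction.}
A formula is evaluated at pairs $(\chi,t)$, where $\chi$ is an assignment at $t$
defined on its free agents and variables. Call a pair $(Q,v)$ \emph{witnessed} if
it is $(\exists,\top)$ or $(\forall,\bot)$. Given $\chi$ and a path $\pi$, let
$\psi[i]$ abbreviate ``$\psi$ has value $v$ at $(\chi,\pi)^i$''. For a temporal
formula $\varphi$, the condition $C^v_\varphi$ \emph{along $\pi$} is as
follows.\footnote{The bound $j\le i$ for Release follows~\cite{BFJMM23}, with a
misprinted index in its two-valued clause corrected. All our proofs apply equally
to the more common bound $j<i$.}
\[
\begin{array}{lll}
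\toprule
\varphi & v=\top & v=\bot\\
\midrule
\X\psi & \psi[1] & \psi[1]\\
\psi_1\Until\psi_2
 & \exists i\,(\psi_2[i]\text{ and }\forall j<i\ \psi_1[j])
 & \forall i\,(\psi_2[i]\text{ or }\exists j<i\ \psi_1[j])\\
\psi_1\Release\psi_2
 & \forall i\,(\psi_2[i]\text{ or }\exists j\le i\ \psi_1[j])
 & \exists i\,(\psi_2[i]\text{ and }\forall j\le i\ \psi_1[j])\\
\bottomrule
\end{array}
\]
Each condition is \emph{monotone}: it stays true when more of the statements
$\psi[i]$ become true.

\begin{definition}[Two-valued Satisfaction]\label{def:two}
At $(\chi,t)$, values are determined as follows.
\begin{itemize}[nosep]
\item The value of $p$ is $V(t,p)$. Negation swaps $\top$ and $\bot$, while
$\wedge$ and $\vee$ are minimum and maximum for $\bot<\top$.
\item The value of $(a,x)\psi$ is that of $\psi$ at $(\chi[a\mapsto\chi(x)],t)$.
\item $Qx\,\psi$ has value $v$ iff $\psi$ has value $v$ at $(\chi[x\mapsto f],t)$
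for some strategy $f$ at $t$ when $(Q,v)$ is witnessed, and for every such $f$
when it is not.
\item A temporal formula $\varphi$ has value $v$ iff $C^v_\varphi$ holds along
$\play(\chi,t)$.
\end{itemize}
We write $(G,\chi,t)\models^2\varphi$ when the value of $\varphi$ is $\top$.
\end{definition}

\section{Three-Valued Strategy Logic}\label{sec:three}

\begin{definition}[Three-valued CGS]
A \emph{three-valued CGS} differs from a CGS in having labels in
$\{\top,\bot,\uval\}$, two action sets $\Act^\must\subseteq\Act^\may$, and two
transition functions
$\tau^\must,\tau^\may:\St\times(\Act^\may)^{\Ag}\to2^{\St}$. These satisfy
$\tau^\must(s,\vec\alpha)\subseteq\tau^\may(s,\vec\alpha)\ne\emptyset$, and
$\tau^\must(s,\vec\alpha)\neq\emptyset$ whenever
$\vec\alpha\in(\Act^\must)^{\Ag}$.
\end{definition}

Tracks and paths follow $\tau^\may$. A \emph{may-strategy} takes values in
$\Act^\may$ and a \emph{must-strategy} in $\Act^\must$. Assignments can use both
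kinds. For a complete assignment $\chi$ at $s$, a \emph{may play} of $(\chi,s)$
is a path $\pi$ from $s$ with
$\pi_{i+1}\in\tau^\may(\pi_i,\vec\alpha_\chi(\pi_{\le i}))$ for all $i$. A
\emph{must play} satisfies the same condition with $\tau^\must$.

\begin{definition}[Three-valued Satisfaction]\label{def:three}
In a three-valued CGS $M$, the value $((M,\chi,s)\models^3\varphi)$ of $\varphi$
at $(\chi,s)$ is determined as follows.
\begin{itemize}[nosep]
\item Literals, connectives and bindings are treated as in Def.~\ref{def:two},
with $\neg\uval=\uval$ and $\bot<\uval<\top$.
\item $Qx\,\psi$ has value $v$ iff $\psi$ has value $v$ at $(\chi[x\mapsto f],s)$
for some must-strategy $f$ at $s$ when $(Q,v)$ is witnessed, and for every
may-strategy $f$ at $s$ when it is not.
\item A temporal formula $\varphi$ has value $\top$ iff $C^\top_\varphi$ holds
along every may play of $(\chi,s)$, and value $\bot$ iff $C^\bot_\varphi$ holds
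along some must play.
\item In the remaining cases the value is $\uval$.
\end{itemize}
\end{definition}

In both semantics, the value of a sentence depends only on the state. On an
ordinary CGS, viewed as a three-valued one whose may and must components
coincide, these clauses become those of Def.~\ref{def:two}.

\section{Three-valued Abstraction for SL}\label{sec:abstraction}

Fix a CGS $G$ and an equivalence relation $\approx$ on its states, with classes
$[t]$. A \emph{tagging} is a function $c:\St\times\St\to\{1,\dots,d\}$. It is
\emph{separating} if $c(t,t')\neq c(t,t'')$ whenever $t'\approx t''$ are distinct
successors of $t$. A separating tagging always exists: for each $t$, number the
successors of $t$ within each class. Then $d$ is the largest number of equivalent
successors of a state.

\begin{definition}[Abstraction]\label{def:abs}
The three-valued CGS $\A_c(G)$ has the agents and atoms of $G$, the state set
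$(\St/{\approx})\times\{1,\dots,d\}$, and the initial state $([s_0],1)$. Write
$t\in s$ when $t$ lies in the first component of $s$, and put
$e(t,t')=([t'],c(t,t'))$. Then:
\begin{itemize}[nosep]
\item $\Act^\may=\Act$ and
$\tau^\may(s,\vec\alpha)=\{e(t,\tau(t,\vec\alpha))\mid t\in s\}$.
\item $\tau^\must(s,\vec\alpha)$ equals $\tau^\may(s,\vec\alpha)$ if that set is
a singleton, and is empty otherwise.
\item $\Act^\must$ is any maximal subset of $\Act$ all of whose joint actions
have a must successor at every state.
\item The label of $p$ at $s$ is $v$ if $V(t,p)=v$ for all $t\in s$, and is
$\uval$ if there is no such $v$.
\end{itemize}
\end{definition}

With a single tag, which we then omit, this is the model $\A(G)$
of~\cite[Def.~4.1]{BFJMM23}. Indeed, since $G$ is deterministic, all states of a
class move into the class $s'$ under $\vec\alpha$ exactly when $s'$ is the only
may successor.

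Let $t\in s$. A track $\rho=t_0t_1\dots t_n$ from $t$ has the \emph{image}
\[
\rho^s=s\;e(t_0,t_1)\;\dots\;e(t_{n-1},t_n),
\]
which is a track from $s$. Images of paths are defined in the same way. An
abstract strategy $f$ at $s$ yields the concrete strategy $f^*$ at $t$ given by
\[
f^*(\rho)=f(\rho^s),
\]
and an assignment $\chi$ yields $\chi^*$ pointwise. With a single tag, this is
the equation that defines $\mathit{concr}$ in~\cite{BFJMM23}.

We say that $\A_c(G)$ \emph{preserves} $\varphi$ if, for all abstract states $s$,
all assignments $\chi$ at $s$ defined on the free agents and variables of
$\varphi$, and all $t\in s$,
\begin{align}
((\A_c(G),\chi,s)\models^3\varphi)=\top
 &\ \Rightarrow\ (G,\chi^*,t)\models^2\varphi,\label{eq:top}\\
((\A_c(G),\chi,s)\models^3\varphi)=\bot
 &\ \Rightarrow\ (G,\chi^*,t)\not\models^2\varphi.\label{eq:bot}
\end{align}
The claim of~\cite[Thm.~4.2]{BFJMM23} is that $\A(G)$ preserves every formula.

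\subsection{A Counterexample}

\begin{proposition}[Failure without Tags]\label{prop:counter}
There are a three-state CGS $G$ and an equivalence relation for which $\A(G)$
violates each of \eqref{eq:top} and \eqref{eq:bot}, on a sentence at the initial
state. This remains so if strategies are required to be memoryless.
\end{proposition}

\begin{proof}
Take agents $a,b$, actions $0,1$, and states $u_0,\dots,u_{n-1},w$ with $n\ge2$;
the choice $n=2$ gives three states. The initial state is $u_0$, and $p$ holds
only at $w$. Listing the action of $a$ first, let
$\tau(u_i,(\alpha,0))=u_{(i+\alpha)\bmod n}$, and let all other transitions lead
to $w$. The classes of $\approx$ are $K=\{u_0,\dots,u_{n-1}\}$ and $\{w\}$.
Consider
\[
\varphi=\exists x\,\exists y\,\exists z\,
\bigl((a,x)(b,z)\X\X p\ \wedge\ (a,y)(b,z)\X\X\neg p\bigr).
\]
In $G$, let $x$ always play $1$, let $y$ always play $0$, and let $z$ play $1$
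exactly when the current state is $u_1$. The two plays begin with $u_0u_1w$ and
$u_0u_0u_0$, so $\varphi$ is true.

The model $\A(G)$ is an ordinary CGS. It stays in $K$ while $b$ plays $0$, and
moves to $\{w\}$ for good once $b$ plays $1$. Agent $a$ has no influence. Hence,
whatever $x,y,z$ are, both conjuncts are evaluated on the same play, and one of
them has value $\bot$. So $\varphi$ has value $\bot$, which violates
\eqref{eq:bot}. For the same reasons, the dual sentence
\[
\forall x\,\forall y\,\forall z\,
\bigl((a,x)(b,z)\X\X\neg p\ \vee\ (a,y)(b,z)\X\X p\bigr)
\]
has value $\top$ in $\A(G)$ and is false in $G$, which violates \eqref{eq:top}.
The three concrete strategies depend only on the current state, so the argument
also covers memoryless strategies.
\end{proof}

\begin{remark}[The faulty step]
The proof in~\cite{BFJMM23} relies on the assertion
$f\in\mathit{concr}(\mathit{abstr}^\may(f))$, made just before the theorem, which
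implies that every concrete strategy comes from an abstract one. The strategy $z$
above does not, as it distinguishes $u_0u_0$ from $u_0u_1$. Moreover, $\A(G)$ is
an ordinary CGS here. So no other three-valued semantics can repair the
statement, as long as it agrees with Def.~\ref{def:two} on ordinary CGSs.
\end{remark}

\subsection{Preservation}

\begin{lemma}\label{lem:facts}
Let $s$ be a state of $\A_c(G)$, let $\chi$ be a complete assignment at $s$, and
let $t\in s$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item $(\chi^*)_\rho=(\chi_{\rho^s})^*$ for every $\rho\in\Trk(t)$.
\item The image of $\play(\chi^*,t)$ is a may play of $(\chi,s)$.
\item If $(\chi,s)$ has a must play, then that play is its only may play.
\item If $c$ is separating, every strategy at $t$ equals $f^*$ for some
may-strategy $f$ at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each strategy $f$ in $\chi$, both sides send $\last(\rho)\rho'$ to
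$f((\rho\rho')^s)$.

(b) After a track $\rho$, the assignment $\chi^*$ prescribes
$\vec\alpha=\vec\alpha_\chi(\rho^s)$. The state $t'=\last(\rho)$ lies in
$s'=\last(\rho^s)$, so $e(t',\tau(t',\vec\alpha))\in\tau^\may(s',\vec\alpha)$.

(c) Each step of a must play goes to the only may successor under the prescribed
joint action.

(d) Two tracks from $t$ of equal length that differ do so first at distinct
successors of one state. These differ in class or in tag, so $\rho\mapsto\rho^s$
is injective on $\Trk(t)$. Given a strategy $g$ at $t$, put $f(\rho^s)=g(\rho)$,
and define $f$ arbitrarily elsewhere.
\end{proof}

\begin{theorem}[Preservation]\label{thm:main}
For every CGS $G$, equivalence relation $\approx$ and separating tagging $c$, the
model $\A_c(G)$ preserves every SL formula under perfect-recall strategies.
\end{theorem}

\begin{proof}
Fix $v$. Suppose that $\varphi$ has value $v$ at $(\chi,s)$, and let $t\in s$. We
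show by induction on $\varphi$ that it has value $v$ at $(\chi^*,t)$.

\pcase{Literals:} A defined label of $s$ is shared by all $t\in s$.

\pcase{Cases $\psi_1\wedge\psi_2$ and $\psi_1\vee\psi_2$:} Having value $v$ means
that both arguments have it, or that at least one does. Which of the two is meant
depends only on the connective and on $v$, so the induction hypothesis applies.

\pcase{Case $(a,x)\psi$:} Apply the induction hypothesis, noting that
$(\chi[a\mapsto\chi(x)])^*=\chi^*[a\mapsto\chi^*(x)]$.

\pcase{Case $Qx\,\psi$:} By induction, if $\psi$ has value $v$ at
$(\chi[x\mapsto f],s)$, then it has value $v$ at $(\chi^*[x\mapsto f^*],t)$. If
$(Q,v)$ is witnessed, the abstract witness $f$ thus gives a concrete witness
$f^*$. Otherwise $f$ ranges over all may-strategies at $s$, and by
Lemma~\ref{lem:facts}(d), $f^*$ ranges over all strategies at $t$.

\pcase{Temporal operators:} The condition $C^v_\varphi$ holds along every may
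play of $(\chi,s)$: by definition if $v=\top$, and by Lemma~\ref{lem:facts}(c) if
$v=\bot$. By (b), it holds along $\lambda^s$, where $\lambda=\play(\chi^*,t)$. By
(a) and induction, an immediate subformula with value $v$ at $(\chi,\lambda^s)^i$
has value $v$ at $(\chi^*,\lambda)^i$. Since $C^v_\varphi$ is monotone, it holds
along $\lambda$.
\end{proof}

\begin{corollary}\label{cor:untagged}
Under perfect-recall strategies, the original abstraction $\A(G)$ has the
following properties.
\begin{enumerate}[nosep,label=\textup{(\roman*)}]
\item If no state has two distinct equivalent successors, it preserves every SL
formula.
\item For every $\approx$, it satisfies \eqref{eq:top} for formulas without
$\forall$, and \eqref{eq:bot} for formulas without $\exists$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the tagging with a single tag is separating. For (ii), the induction
above keeps $v$ fixed, and it uses separation only when $(Q,v)$ is not witnessed.
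\end{proof}

\begin{remark}[Cost of tags]
In the model of Prop.~\ref{prop:counter}, give tag $2$ to the steps from $u_i$ to
$u_{(i+1)\bmod n}$, and tag $1$ to all other pairs. For every $n\geq 2$, this
tagging is separating and $\A_c(G)$ is an ordinary CGS with four states. It
therefore gives every sentence a defined and correct value. In general, however,
$d$ can be as large as the number of joint actions and can cancel the reduction
in size. Tags can also remove must transitions, and so leave more formulas
undefined.
\end{remark}

\section{Three-valued Abstraction for One-Goal SL}\label{sec:onegoal}

The counterexample uses the strategy $z$ in two goals. We now show that the
untagged model $\A(G)$ is sound when every quantifier prefix has a single goal.
We write $[\lambda]$ for the sequence of classes along a path $\lambda$ of $G$.

\begin{definition}[{SL[1G] Syntax~\cite{MMPV12}}]
The formulas of SL[1G] are generated by
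\[
\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
\X\varphi\mid\varphi\Until\varphi\mid\varphi\Release\varphi\mid\wp\flat\varphi,
\]
where $\flat$ is a sequence of bindings, one for each agent, and
$\wp=Q_1x_1\dots Q_kx_k$ quantifies the variables of $\flat$, once each.
\end{definition}

Every formula $\wp\flat\psi$ is a sentence. Treating these sentences as atoms,
every SL[1G] formula is an LTL formula, and so has a value \emph{on} each path of
$G$. For complete $\chi$, its value at $(\chi,t)$ is its value on
$\play(\chi,t)$.

\paragraph{Two Games.}
Fix $\wp\flat\psi$, a value $v$ and a state $t$ of $G$. The variable $x_j$
belongs to \emph{Prover} if $(Q_j,v)$ is witnessed, and to \emph{Refuter}
otherwise.

In the \emph{strategy game} on $\A(G)$, the owners of $x_1,\dots,x_k$ choose
may-strategies $f_1,\dots,f_k$ at $[t]$, in this order and seeing all earlier
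choices. Through $\flat$, the outcome is a complete assignment. By
Def.~\ref{def:three}, if $\wp\flat\psi$ has value $v$ at $[t]$, then Prover can
force an outcome under which $\psi$ has value $v$.

The \emph{action game} is played on $G$ from $t$, with perfect information, for
infinitely many rounds. In each round the owners of $x_1,\dots,x_k$ choose
actions for them, in this order. Each agent performs the action of the variable
that $\flat$ binds it to, and the state changes accordingly. A \emph{run} is a
sequence of rounds. Prover wins an infinite run iff $\psi$ has value $v$ on its
path.

Martin's theorem~\cite{Martin75} states that in an infinite two-player turn-based
game of perfect information with a Borel winning set, one of the players has a
winning strategy. It applies to the action game, since an LTL condition is built
by countable unions and intersections from conditions on finitely many moves.

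\begin{lemma}\label{lem:games}
Let $\sigma$ be a strategy of either player in the action game. For every
$\approx$, that player can force an outcome of the strategy game on $\A(G)$ that
has a may play $[\lambda]$, where $\lambda$ is the path of an infinite run
consistent with $\sigma$.
\end{lemma}

\begin{proof}
We attach to some abstract tracks $h$ a finite run $r(h)$, consistent with
$\sigma$, whose sequence of classes is $h$. Let $r([t])$ be the empty run. If
$r(h)$ is defined and has an extension by one round that is consistent with
$\sigma$ and ends in the class $s'$, let $r(hs')$ be one such extension. When
$x_j$ is hers, the player chooses
\[
f_j(h)=\sigma\bigl(r(h),f_1(h),\dots,f_{j-1}(h)\bigr),
\]
with an arbitrary value where $r(h)$ is undefined. This uses only the earlier
choices $f_1,\dots,f_{j-1}$.

Let $\chi$ be any resulting outcome. If $r(h)$ is defined, the round
$f_1(h),\dots,f_k(h)$ extends it consistently with $\sigma$. Let $s'$ be the
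class in which this round ends. Then
$s'\in\tau^\may(\last(h),\vec\alpha_\chi(h))$, and $r(hs')$ is defined, though
possibly through a different round. Iterating from $h=[t]$ gives a may play $\pi$
such that every $r(\pi_{\le i})$ is defined. These runs extend one another. Their
limit is consistent with $\sigma$, and its path $\lambda$ satisfies
$[\lambda]=\pi$.
\end{proof}

\begin{theorem}[One-Goal Preservation]\label{thm:onegoal}
For every CGS $G$ and equivalence relation $\approx$, the original abstraction
$\A(G)$ preserves every SL[1G] formula under perfect-recall strategies.
\end{theorem}

\begin{proof}
We may assume that $\chi$ is complete, since agents that are not free do not
affect values. By Lemma~\ref{lem:facts}(b), it suffices to prove the following by
induction on $\varphi$:
\begin{quote}
if $\varphi$ has value $v$ at $(\chi,s)$, and $\lambda$ is a path of $G$ such
that $[\lambda]$ is a may play of $(\chi,s)$, then $\varphi$ has value $v$ on
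$\lambda$.
\end{quote}
Literals and connectives are handled as in Thm.~\ref{thm:main}.

\pcase{Temporal operators:} By Def.~\ref{def:three} and
Lemma~\ref{lem:facts}(c), $C^v_\varphi$ holds along $[\lambda]$. For each $i$,
the suffix $[\lambda_i][\lambda_{i+1}]\dots$ is a may play of
$(\chi,[\lambda])^i$. By induction, an immediate subformula with value $v$ at
$(\chi,[\lambda])^i$ has value $v$ on $\lambda_i\lambda_{i+1}\dots$. Monotonicity
of $C^v_\varphi$ gives the claim.

\pcase{Case $\wp\flat\psi$:} Consider the two games from $t=\lambda_0$, for which
$[t]=s$. Suppose that Refuter has a winning strategy $\sigma$ in the action game.
In the strategy game, let Refuter follow Lemma~\ref{lem:games}, while Prover
forces $\psi$ to have value $v$. The outcome has a may play $[\lambda']$, where
$\lambda'$ is the path of a run consistent with $\sigma$. By induction, $\psi$
has value $v$ on $\lambda'$, contradicting the choice of $\sigma$.

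By determinacy, Prover therefore has a winning strategy in the action game. Apply
Lemma~\ref{lem:games} to it, with the identity relation in place of $\approx$.
The abstraction is then $G$ itself, and the only may play of an outcome is its
play. Thus Prover can choose concrete strategies for her variables, in the order
of $\wp$, so that $\psi$ has value $v$ whatever Refuter chooses. By
Def.~\ref{def:two}, $\wp\flat\psi$ has value $v$ at $t$, and hence on $\lambda$.
\end{proof}

In particular, Thm.~\ref{thm:onegoal} covers the mutual exclusion sentence
checked in the scheduler experiment of~\cite{BFJMM23}.

\section{Conclusion}

The Preservation Theorem of~\cite{BFJMM23} fails because merging two successors
of a state takes information away from strategies. Once tags restore that
information, preservation for all of SL follows from a short induction. Tags are
unnecessary if no two successors of a state are merged, or if the formula is in
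SL[1G]. These positive results assume perfect recall. The counterexample also
refutes the memoryless variant claimed in~\cite{BFJMM23}, for which we offer no
repair.

\end{document}
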